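# The Price of Curvature in Model-Targeted Data Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

A model-targeted poisoning attack adds training points so that a chosen parameter solves the training problem. Lu, Kamath and Yu (2023) take a solution to be a stationary point, derive a threshold $\tau$ on the poisoning ratio, and mention curvature as a possible further requirement. We show that this requirement creates a second phase transition. Consider a deep leaky ReLU network of width $d$, a random target, and $n$ Gaussian inputs with $d\ll n\ll d^2$. Under the square loss, $\Theta(d)$ poisoned points are necessary and sufficient for stationarity. Yet at every fixed poisoning ratio below 1, every attack that avoids the kinks of the activation leaves $\Omega(d^2)$ negative Hessian eigenvalues. The ratio 1 is sharp, and the lower bound also holds for cross-entropy, however small $\tau$ is. Below this ratio, a local minimum requires $\Omega(d^2)$ preactivations to be exactly zero. We construct a matching attack that uses only $O(d)$ additional points.

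## 1 Introduction

An attacker who contributes training data may try to make the learner return a particular bad model. A standard approach fixes the target parameter and crafts points whose gradients cancel the clean gradient there (Koh et al., 2022). Lu et al. (2023) call a target *poisoning reachable* when this is possible. They characterize reachability for linear models, give a necessary condition for neural networks, and develop the Gradient Canceling (GC) attack.

For a convex loss, a stationary target is optimal. For a neural network it may be a strict saddle, which gradient descent typically avoids (Lee et al., 2016). Remark (c) after Definition 1 of Lu et al. suggests adding curvature or stability to the definition, but does not examine the cost. One might expect a modest increase in the threshold.

We show that the increase can be enormous. In an overparameterized network, a vanishing fraction of poisoned data can cancel the gradient. Removing the negative curvature takes about one poisoned point per clean point, which is the cost of simply contradicting every clean example. An attacker can avoid this cost only by exploiting nondifferentiability on a large scale.

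Our contributions are the following.

- We give a rank certificate, computed from the clean data and the target, that bounds the number of negative Hessian eigenvalues after any attack avoiding the kinks. It also bounds the number of kinks needed for a local minimum (Theorem 1).
- For random deep networks, we show that curvature requires a poisoning ratio of $1-o(1)$, and that this is sharp (Theorem 2 and Example 1).
- We construct the Kink Pinning attack. For almost every target, it turns stationarity into strict local minimality, up to rescaling, with a constant number of points per neuron (Theorems 3 and 4).

## 2 Background

Model-targeted poisoning is best understood for convex learners, through machine teaching (Liu and Zhu, 2016), the KKT attack (Koh et al., 2022), and the online attack of Suya et al. (2021). The lower bound of Suya et al. compares the target's loss with that of other parameters, so it concerns global minimizers. The threshold of Lu et al. applies to stationary points of neural networks, and Xu et al. (2025) use it to measure the difficulty of targeted attacks. Hoang (2024) studies stationarity under robust gradient aggregation. We know of no earlier bound that separates first-order from second-order reachability. Table 1 summarizes our separation.

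**Table 1.** Smallest poisoning ratio in the Gaussian model of Section 3.3, where $d\ll n\ll d^2$.

| Requirement on the target | Square loss | Logistic loss |
|---|---|---|
| Zero gradient | $\Theta(d/n)$ | $\tau+O(d/n)$ |
| Zero gradient, positive semidefinite Hessian, no kinks | $1-o(1)$ | at least $1-o(1)$ |
| Local minimum, kinks allowed | $\Theta(d/n)$ | $\tau+O(d/n)$ |

**Connection with Loss Landscapes.** Soudry and Carmon (2016) and Karhadkar et al. (2023) exclude bad differentiable minima, under various assumptions, by showing that a Jacobian has full rank on generic data. Poisoned data are not generic, and Theorem 3 shows that a few points defeat any such first-order argument. Soudry and Carmon also observe informally that the Gauss–Newton part of the Hessian has low rank while the remainder may have high rank. We prove that the remainder keeps its high rank even when nearly half of the training set is adversarial.

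For the hinge loss, which has no Gauss–Newton part, Laurent and von Brecht (2018) show that all non-flat local minima are nondifferentiable. Yun et al. (2019), Ding et al. (2019) and He et al. (2020) construct bad local minima at specially chosen weights. In our construction, both the weights and the clean data are prescribed.

## 3 Theoretical Results

We first strengthen the definition of reachability, then give a general lower bound and evaluate it for random networks. Proofs are in Appendix A.

**Notation and Preliminaries.** Fix $\alpha\in(0,1)$ and let $\sigma(t)=\max\{t,\alpha t\}$. The network has $L\ge2$ hidden layers and $k$ outputs:
$$h^0=x\in\mathbb R^d,\qquad z^l=W_lh^{l-1},\qquad h^l=\sigma(z^l),\qquad f(x;\mathbf w)=W_{L+1}h^L .$$
The hidden matrices are $d\times d$. (The fully connected MNIST network of Lu et al. also uses leaky ReLUs and a width equal to the input dimension.) There are $H=Ld$ hidden neurons and $P=Ld^2+kd$ weights. Quantities written without a parameter are evaluated at the target $\mathbf w$.

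To $n$ clean points the attacker adds $N$ arbitrary labeled points, so the poisoning ratio is $N/n$. The training loss and the residuals are
$$\mathcal L(\mathbf w')=\sum_{i=1}^{n+N}\ell(f(x_i;\mathbf w'),y_i),\qquad r_i=\nabla_f\,\ell(f(x_i),y_i)\in\mathbb R^k,$$
where $\ell(\cdot,y)$ is $C^2$. Our examples are the square loss $\frac12\|f-y\|^2$ and cross-entropy on $k+1$ classes with one logit fixed at zero. For $k=1$ the latter is the logistic loss $\log(1+e^{-yf})$, with $y=\pm1$.

A *kink* is a pair of a training point and a hidden neuron whose preactivation is zero at the target. Throughout, the target's hidden matrices are invertible and the clean points have no kinks. A *rescaling* multiplies each hidden neuron's incoming weights by a positive number and divides its outgoing weights by the same number. It does not change $f$.

### 3.1 Reachability Beyond Stationarity

**Definition 1.** For a given target and clean set, let

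- $N_{\rm stat}$ be the least size of a kink-free poisoned set with $\nabla\mathcal L(\mathbf w)=0$;
- $N_{\rm curv}$ be the least size of a kink-free poisoned set with $\nabla\mathcal L(\mathbf w)=0$ and $\nabla^2\mathcal L(\mathbf w)\succeq0$;
- $N_{\min}$ be the least size of any poisoned set that makes $\mathbf w$ a local minimizer of $\mathcal L$.

We recall the bound of Lu et al. for the logistic loss. A point with margin $m=yf(x)$ has $rf(x)=\phi(m)$, where $\phi(m)=-m/(1+e^m)$. The range of $\phi$ is $[-\omega,\infty)$, where $\omega\approx0.278$ is the value of Lambert's function at $1/e$. Stationarity in the output layer forces $\sum_i\phi(m_i)=0$. Hence all three numbers are at least $n\tau$, where
$$\tau=\frac1\omega\max\Big\{0,\ \frac1n\sum_{i\le n}\phi(m_i)\Big\}.$$

**Example 1 (Contradicting every point).** For the square loss, add $(x_i,\,2f(x_i)-y_i)$ for each clean point. Up to a constant, the loss becomes $\sum_{i\le n}\|f(x_i;\mathbf w')-f(x_i)\|^2$. The target is then a global minimizer, so $N_{\rm curv}\le n$.

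The same bound holds for the logistic loss if all clean margins are at least $-1/4$. If $m_i=0$, copy $x_i$ with the opposite label. Otherwise, since $\phi(m_i)<\omega$, a suitably labeled positive multiple of $x_i$ has a margin $m_i'$ with $\phi(m_i')=-\phi(m_i)$. The loss of each pair is convex in $f(x_i;\mathbf w')$ and has zero derivative at the target.

### 3.2 A Certificate of Negative Curvature

Call the clean inputs *generic* if their $nd$ coordinates are algebraically independent over $\mathbb Q(\alpha)$. This excludes a Lebesgue null set that does not depend on the target, the labels or the loss.

Fix a layer $1\le l<L$. For a clean point $i$, let $s_{ij}\in\{\alpha,1\}$ be the slope of neuron $j$ in layer $l$. Let $\delta_i\in\mathbb R^d$ be the gradient of that point's loss with respect to $z^{l+1}$. For $J\subseteq[d]$, let $\Phi_J$ be the $n\times|J|d$ matrix with rows $(s_{ij}\delta_i^\top)_{j\in J}$. For disjoint sets $J_1,\dots,J_K$, put
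$$R=\frac1K\sum_{a=1}^K\operatorname{rank}\Phi_{J_a}.$$
One forward and backward pass on the clean data gives all these matrices.

**Theorem 1 (Rank certificate).** *Let the clean inputs be generic. For any target and any poisoned set with $N$ points and $Z$ kinks, define*
$$\rho=\frac K2\Big(R-N-\frac{P+k(n+N)+Z}{d}\Big).$$

*(a) If $Z=0$, then $\nabla^2\mathcal L(\mathbf w)$ has at least $\rho-k(n+N)$ negative eigenvalues.*

*(b) If $\mathbf w$ is a local minimizer of $\mathcal L$, then $2Z\ge\rho-k(n+N)$.*

The mechanism is as follows. The mixed derivative between layers $l$ and $l+1$ contains one $d\times d$ block per neuron. With fewer than $R$ points, the attacker has too few free parameters to erase the blocks of a typical group $J_a$. The leftover rank adds up over the $K$ groups, while the Gauss–Newton term can compensate in only $k(n+N)$ directions.

**Remark 1.** The target may depend on the clean data, as it does in parameter corruption attacks. Repetition does not help the attacker: multiplicities can be absorbed into the loss, so $N$ and $Z$ may count distinct points only. Finally, rank is lower semicontinuous, so the same bounds hold on a neighborhood of $\mathbf w$ that does not depend on the attack.

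### 3.3 A Second Phase Transition

In the *Gaussian model*, $L$, $k$ and $\alpha$ are fixed, while $d\to\infty$, $n/d\to\infty$ and $n/d^2\to0$. The clean inputs are independent standard Gaussian vectors. Independently of them, the target has independent centered Gaussian weights, with an arbitrary common variance in each layer. Such a target carries no information about the task. The clean labels may depend on everything, provided that all clean residuals are nonzero. For cross-entropy this is automatic.

**Theorem 2 (Curvature threshold).** *For all $\beta,\eta\in(0,1)$ there is $c>0$ such that, in the Gaussian model with $d$ large, the following holds with probability at least $1-\eta$. For every poisoned set with $N\le(1-\beta)n$:*

*(a) if it has no kinks, then $\nabla^2\mathcal L(\mathbf w)$ has at least $cd^2$ negative eigenvalues;*

*(b) if it makes $\mathbf w$ a local minimizer, then it has at least $cd^2$ kinks.*

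Thus a constant fraction of all Hessian eigenvalues stay negative. With Example 1, we obtain $N_{\rm curv}/n\to1$ in probability for the square loss.

For the logistic loss, Lu et al. note that shrinking the logits sends $\tau$ to zero without changing the classifier. Theorem 2 is unaffected by this scaling. When the output variance is small enough, $\tau\to0$ while $N_{\rm curv}/n\to1$. So no constant multiple of $\tau$ suffices for second-order reachability.

## 4 Kink Pinning Attack

We now show that the number of kinks required by Theorem 2(b) also suffices, and that few points can carry them. The first step is to cancel the gradient exactly.

Each map $x\mapsto z^l(x)$ is a homeomorphism. For a neuron $u$ in layer $l$, let $\bar x_u$ be the input with $z^l(\bar x_u)=e_u$. For $k=1$, call the target *two-sided* if, in every hidden layer, at least two of the values $f(\bar x_u)$ are positive and at least two are negative.

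**Theorem 3 (Exact canceling).** *For almost every target and every kink-free clean set:*

*(a) for the square loss, $N_{\rm stat}\le5H$;*

*(b) for the logistic loss, if the target is two-sided, $N_{\rm stat}\le n\tau+9H$.*

The input $\bar x_u$ lies on $d-1$ kinks at once. A kink whose backpropagated residual has the right sign contributes an absolute value to the directional derivative of the loss. One point can therefore make the loss grow linearly in about $d$ directions, and linear growth locally dominates any negative curvature.

> **Algorithm 1: Kink Pinning**
>
> 1. Cancel the clean gradient with kink-free points.
> 2. For each hidden neuron $u$, backpropagate a residual $r$ at $\bar x_u$. Split the other neurons of that layer by the sign of the result.
> 3. Perturb $\bar x_u$ into two inputs. One keeps only the positive kinks and receives residual $r$. The other keeps only the negative kinks and receives $-r$.
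> 4. Cancel the linear part of their directional derivative (Lemma 4).
> 5. Shrink the residuals from steps 3 and 4 and convert them to labeled points (Lemma 5).

**Theorem 4 (Pinning).** *For almost every target $\mathbf w$, there is a set of at most $7H$ points for the square loss, or $7(k+1)H$ points for cross-entropy, with the following property. Adding it to any kink-free training set on which $\mathbf w$ is stationary makes $\mathbf w$ a local minimizer, strict up to rescaling. The set depends only on the target and the loss, and has at most $(k+1)Ld^2$ kinks.*

The kink count matches Theorem 2(b) up to a constant. The remaining entries of Table 1 follow.

**Corollary 1.** *For each $\eta>0$ there is $c>0$ such that, in the Gaussian model with $d$ large, with probability at least $1-\eta$, both $N_{\rm stat}$ and $N_{\min}$ lie in*

- *$[cd,\ 12Ld]$ for the square loss;*
- *$[n\tau,\ n\tau+23Ld]$ for the logistic loss.*

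**Comparison with Gradient Canceling.** GC minimizes the norm of the mixed gradient, an objective that does not ask for kinks. In the Gaussian model, at any fixed ratio below 1, every exact kink-free solution of GC makes the target a strict saddle. Better optimization or a Hessian penalty cannot change this. Steps 2–5 of Algorithm 1 repair any such solution at an additional ratio of $O(d/n)$.

## 5 Conclusion and Future Work

For overparameterized deep networks, stationarity and curvature can have very different poisoning thresholds. Adding a Hessian condition to reachability can move the threshold from nearly 0 to 1. Local minimality remains almost as cheap as stationarity, but only for attacks that set a number of preactivations proportional to the parameter count exactly to zero.

Our results have limitations. We treat equal-width networks without biases, and we evaluate the certificate only in the Gaussian model. We count negative eigenvalues without bounding their size. Our attacks choose inputs and labels freely, although the lower bounds also apply to restricted attackers. Finally, a pinned minimum may have a small basin, and we do not claim that training from scratch finds it. The cost of a basin of prescribed size remains open.

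## A Proofs

### A.1 Proof of Theorem 1

We start with a parameter count in the spirit of Valiant's (1977) bound on the rigidity of generic matrices.

**Lemma 1.** *Let $F_0\subseteq F$ be subfields of $\mathbb R$, with the clean input coordinates algebraically independent over $F_0$. Suppose $F$ contains $\alpha$ and the target weights and has transcendence degree at most $t$ over $F_0$. Let $\Xi\in\mathbb R^{n\times d}$ have rows $h^p(x_i)^\top$ for a fixed $0\le p\le L$. Let $\Phi\in F^{n\times q}$, $\Psi\in F^{N\times q}$ and $\Xi'\in\mathbb R^{N\times d}$. If the entries of $\Phi^\top\Xi+\Psi^\top\Xi'$ lie in a field generated over $F$ by $m$ numbers, then*
$$m\ge d(\operatorname{rank}\Phi-N)-t.$$

*Proof.* We have $h^p(x_i)=M_ix_i$ with $M_i\in F^{d\times d}$ invertible. So $\Phi^\top\Xi$ is the image of the $nd$ input coordinates under a matrix over $F$ of rank $d\operatorname{rank}\Phi$. Every input coordinate is therefore an $F$-linear combination of the entries of $\Phi^\top\Xi$ and of $nd-d\operatorname{rank}\Phi$ selected coordinates.

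Adjoin to $F$ these selected coordinates, the $m$ generators and the $Nd$ entries of $\Xi'$. The resulting field contains all $nd$ coordinates. Comparing transcendence degrees gives $nd\le t+(nd-d\operatorname{rank}\Phi)+m+Nd$. ∎

**The mixed operator.** Vary only the matrices $U,V$ of layers $l,l+1$, whose target values are $U_*,V_*$. Freeze all slopes at their target values, using slope 1 at kinks. The frozen output at point $i$ is
$$\tilde f_i(U,V)=B_iVD_iU\xi_i,\qquad \xi_i=h^{l-1}(x_i),\quad D_i=\operatorname{diag}(s_{i1},\dots,s_{id}),$$
where $B_i$ has entries in $\mathbb Q(\alpha,\mathbf w)$. Set $\delta_i=B_i^\top r_i$ for all points. This agrees with the earlier definition on clean points. For vectors $\hat\delta_i\in\mathbb R^d$, consider the linear map
$$T(U)=\sum_{i=1}^{n+N}\hat\delta_i\,(D_iU\xi_i)^\top. \tag{1}$$
Write $T_0$ for the case $\hat\delta_i=\delta_i$.

**Claim.** *Suppose $\hat\delta_i=\delta_i$ on clean points. Suppose all $\hat\delta_i$ have entries in a field $F$ generated over $\mathbb Q(\alpha)$ by the weights, the residuals and at most $Z$ other numbers. Then $\operatorname{rank}T\ge\rho$.*

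If $u_j^\top$ is row $j$ of $U$, then column $j$ of $T(U)$ is $\Gamma_ju_j$, where $\Gamma_j=\sum_is_{ij}\hat\delta_i\xi_i^\top$. Hence $\operatorname{rank}T=\sum_j\operatorname{rank}\Gamma_j$. Stacking the $\Gamma_j$ for $j\in J$ gives $\Phi_J^\top\Xi+\Psi^\top\Xi'$, with $\Psi$ over $F$. A rank factorization expresses $\Gamma_j$ through $2d\operatorname{rank}\Gamma_j$ numbers. Lemma 1 with $F_0=\mathbb Q(\alpha)$ yields
$$2d\sum_{j\in J}\operatorname{rank}\Gamma_j\ \ge\ d(\operatorname{rank}\Phi_J-N)-P-k(n+N)-Z.$$
Summing over the $K$ disjoint groups proves the claim.

**Part (a).** Without kinks, the true and frozen networks agree near the target. The second derivative of $\mathcal L$ along $(\dot U,\dot V)$ is
$$\sum_i\dot f_i^\top\,\nabla_f^2\ell(f(x_i),y_i)\,\dot f_i+2\langle\dot V,T_0(\dot U)\rangle,$$
where $\dot f_i\in\mathbb R^k$ is linear in $(\dot U,\dot V)$. The last term is negative definite on $\{(\dot U,-T_0\dot U):\dot U\perp\ker T_0\}$. By the claim, this space has dimension at least $\rho$. Imposing the $k(n+N)$ linear conditions $\dot f_i=0$ removes the first term and proves (a).

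**Part (b).** Kinks below layer $l$ are unaffected by $U$ and $V$. At a kink in layer $l$, the preactivation is linear in $U$ and independent of $V$. At a kink $\kappa$ of point $i$ above layer $l$, the frozen preactivation equals
$$\langle V,T_\kappa(U)\rangle,\qquad T_\kappa(U)=\gamma_\kappa(D_iU\xi_i)^\top,$$
for a vector $\gamma_\kappa$ over $\mathbb Q(\alpha,\mathbf w)$.

Let $\mathcal M$ be the set of $(U,V)$ at which the frozen preactivations of all kinks vanish. Near the target, the true and frozen networks agree on $\mathcal M$. This follows by induction on layers: nonzero preactivations keep their signs, and the others stay zero.

Let $\mathcal A$ be the space of $\dot U$ such that $(\dot U,V_*)\in\mathcal M$ and $\tilde f_i(\dot U,V_*)=0$ for all $i$. Its codimension is at most $k(n+N)+Z$. Take a small relatively open neighborhood $O$ of $U_*$ in $U_*+\mathcal A$. For $U\in O$, the point $(U,V_*)$ lies in $\mathcal M$ and has the same outputs as the target. It thus has the same residuals and is also a local minimizer. For fixed $U$, the constraints on $V$ are linear, so first-order optimality gives
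$$T_0(U)\in E(U):=\operatorname{span}_\kappa\{T_\kappa(U)\}\qquad\text{for all }U\in O.$$

We now use a maximal-rank argument as in Flanders (1962). Choose $U_0\in O$ maximizing $\dim E(U_0)$, and number the kinks so that $T_1(U_0),\dots,T_e(U_0)$ is a basis. Here $e\le Z$. Choose $\lambda_1,\dots,\lambda_e$ such that $T=T_0-\sum_{a=1}^e\lambda_aT_a$ vanishes at $U_0$.

Let $\dot U\in\mathcal A$ and $U_t=U_0+t\dot U$, with $t\neq0$ small. The matrices $T_1(U_t),\dots,T_e(U_t)$ remain independent, so by maximality they span $E(U_t)$. Their span therefore contains $T(U_t)=tT(\dot U)$. Linear dependence is preserved in the limit $t\to0$, so $T(\dot U)\in E(U_0)$. Consequently
$$\operatorname{rank}T\le e+\operatorname{codim}\mathcal A\le2Z+k(n+N).$$
The map $T$ has the form (1). Only poisoned points have kinks, and the $\lambda_a$ are at most $Z$ numbers. The claim gives $\operatorname{rank}T\ge\rho$, proving (b). ∎

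### A.2 Proof of Theorem 2

Layer variances do not affect the signs, cosines or ranks below, so take them to be 1. Constants may depend on $L,k,\alpha$, and $\|\cdot\|_4$ denotes the $L^4$ norm of a random variable. The next lemma is the standard correlation recursion for random networks (see Daniely et al., 2016).

**Lemma 2.** *Let $x,x'$ be independent standard Gaussian inputs, or fixed nonzero orthogonal inputs. Let $c_l$ be the cosine between $h^l(x)$ and $h^l(x')$. There are constants $\bar c_l\in[0,1)$ with $\|c_l-\bar c_l\|_4\le C/\sqrt d$.*

*Proof.* The case $l=0$ holds with $\bar c_0=0$. For standard Gaussians $g,g'$ with correlation $t$, let $\psi(t)=\mathbb E[\sigma(g)\sigma(g')]/\mathbb E\sigma(g)^2$. Gaussian integration by parts gives
$$\psi'(t)=\mathbb E[\sigma'(g)\sigma'(g')]/\mathbb E\sigma(g)^2\in(0,1].$$
Also $\psi(0)\ge0$ and $\psi(1)=1$. Hence $\bar c_l=\psi(\bar c_{l-1})$ lies in $[0,1)$.

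Condition on the inputs and the layers below $l$. By homogeneity, $c_l=X/\sqrt{YY'}$, where $X,Y,Y'$ are averages of $d$ i.i.d. terms with bounded fourth moments and means $\psi(c_{l-1}),1,1$. Since $|c_l|\le1$,
$$|c_l-X|\le|1-\sqrt{YY'}|\le|Y-1|+|Y'-1|.$$
Thus $\|c_l-\psi(c_{l-1})\|_4\le C/\sqrt d$. The lemma follows by induction because $\psi$ is 1-Lipschitz. ∎

**Lemma 3.** *Take $l=L-1$ and $K\le d$ fixed disjoint groups of size $\lfloor d/K\rfloor$. For $d$ large, with probability at least $1-\eta$, and simultaneously for all nonzero clean residuals,*
$$R\ge n-C_\eta Kn^2/d^2-Cd.$$

*Proof.* Let $a_m\in\mathbb R^k$ be column $m$ of $W_{L+1}$, and let $t_{im}$ be the slope of neuron $m$ of layer $L$ at $x_i$. The entries of $\Phi_J$ are $s_{ij}t_{im}\langle a_m,r_i\rangle$. Scaling rows, assume $\|r_i\|=1$.

Let $S_{ij}$ and $S'_{im}$ be the signs of the preactivations in layers $L-1$ and $L$. Put $\mu=\frac2\pi\arcsin\bar c_{L-2}$ and $\mu'=\frac2\pi\arcsin\bar c_{L-1}$, both less than 1. Define
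$$A_{ii'}=\frac1{|J|}\sum_{j\in J}(S_{ij}S_{i'j}-\mu),\qquad E_{ii'}=\frac1d\sum_{m=1}^d(S'_{im}S'_{i'm}-\mu')\,a_ma_m^\top,$$
and let $Q$ be the $n\times n$ matrix with entries $Q_{ii'}=A_{ii'}\,r_i^\top E_{ii'}r_{i'}$.

Signs are affine functions of slopes. So each column of $Q$ is a combination of columns of $\Phi_J$ and of the vectors, indexed by $i$,
$$s_{ij}\langle a_m,r_i\rangle,\qquad t_{im}\langle a_m,r_i\rangle,\qquad\langle a_m,r_i\rangle.$$
These three families span at most $kd+d+k$ dimensions. Hence $\operatorname{rank}\Phi_J\ge\operatorname{rank}Q-Cd$.

We bound $\operatorname{rank}Q$ by the usual argument for nearly diagonal matrices (see Alon, 2009). With probability tending to 1, $\frac1d\sum_ma_ma_m^\top\succeq\frac12I$. Then $Q_{ii}\ge b:=(1-\mu)(1-\mu')/2$. The off-diagonal part of $Q$ maps each unit vector in $\ker Q$ to a vector of norm at least $b$. Therefore
$$b^2\dim\ker Q\le\sum_{i\ne i'}Q_{ii'}^2\le\sum_{i\ne i'}A_{ii'}^2\|E_{ii'}\|_F^2. \tag{2}$$
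The right side does not involve the residuals.

Fix $i\ne i'$. Given the inputs and the layers below $L-1$, the products $S_{ij}S_{i'j}$ are i.i.d. with mean $\frac2\pi\arcsin c_{L-2}$. Given the inputs and the layers below $L$, the summands of $E_{ii'}$ are i.i.d. with bounded fourth moments and mean $(\frac2\pi\arcsin c_{L-1}-\mu')I$. For fixed $|\bar c|<1$, we have $|\arcsin t-\arcsin\bar c|\le C|t-\bar c|$ on $[-1,1]$. Lemma 2 now gives
$$\|A_{ii'}\|_4\le C/\sqrt{|J|},\qquad\big\|\,\|E_{ii'}\|_F\big\|_4\le C/\sqrt d.$$
By Cauchy–Schwarz, the right side of (2) has expectation at most $CKn^2/d^2$. Average over the groups and apply Markov's inequality. ∎

*Proof of Theorem 2.* Almost surely, the inputs are generic, the hidden matrices are invertible and there are no clean kinks. Choose $K=\lfloor\beta d^2/(4C_\eta n)\rfloor$. Then $K\to\infty$ and $K=o(d)$. On the event of Lemma 3, $R-N\ge\frac34\beta n-Cd$.

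We may assume $Z\le d^2$, since otherwise there is nothing to prove. Then $(P+k(n+N)+Z)/d=o(n)$. For large $d$ this gives $\rho\ge K\beta n/4=\Omega(d^2)$, while $k(n+N)=o(d^2)$. Both statements follow from Theorem 1. ∎

### A.3 Proof of Theorem 3

Below, each $D_j$ is a diagonal matrix with entries in $\{\alpha,1\}$. Almost every target has the following two properties.

**(G1)** For $1\le l\le l'\le L+1$ and all slope choices, $W_{l'}D_{l'-1}\cdots D_lW_l$ has no zero entry. For $l'\le L$, neither does its inverse.

Each such entry is a rational function of the weights. It is not identically zero, as one sees by taking the weight matrices, or their inverses, entrywise positive. By (G1), $\bar x_u$ has no kinks outside the layer of $u$.

**(G2)** If $k=1$, $z^l(x)$ lies on a segment $[e_u,e_{u'}]$ with $u\ne u'$, and $f(x)=0$, then $x$ has no kinks outside layer $l$.

For fixed slopes, $f$ and any preactivation outside layer $l$ are linear forms in $(z^l_u,z^l_{u'})$. The second form is nonzero by (G1) and does not depend on $W_{L+1}$. The first is a surjective linear function of $W_{L+1}$. So the two forms are almost everywhere independent, which gives (G2).

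A *probe* $(x,r)$ is the function $\mathbf w'\mapsto\langle r,f(x;\mathbf w')\rangle$. Let $\mathcal S$ be the span of the infinitesimal rescalings at $\mathbf w$. Gradients of kink-free probes and of kink-free losses lie in $\mathcal S^\perp$. Write $w_v$ for the incoming weights of neuron $v$. The next lemma isolates one neuron by differencing across its kink, a device used in network reconstruction (Rolnick and Kording, 2020).

**Lemma 4.** *Let $g\in\mathcal S^\perp$.*

*(i) The vector $g$ is the sum of the gradients of $4H+d$ kink-free probes, $d$ of which have linearly independent activations $h^L$.*

*(ii) Suppose $k=1$, the target is two-sided, and the output block of $g$ is orthogonal to $W_{L+1}$. Then $g$ is the sum of the gradients of at most $8H+d-1$ kink-free probes with $f(x)=0$.*

*Proof.* (i) Let $v$ be a neuron in layer $l$, and pick another neuron $u$ there. Near $\bar x_u$, the map $x\mapsto z^l(x)$ is a linear isomorphism and the slopes of all other layers are constant. So there are kink-free inputs $x^+,x^-$ near $\bar x_u$ whose slopes differ only at $v$, where they are $1$ and $\alpha$. The networks frozen at these slopes satisfy
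$$f^+(\xi;\mathbf w')-f^-(\xi;\mathbf w')=(1-\alpha)\,b_v(\mathbf w')\,\langle w_v',M(\mathbf w')\xi\rangle. \tag{3}$$
Here $M$ is the invertible frozen map from the input to $h^{l-1}$. The vector $b_v$ is column $v$ of the frozen map from $h^l$ to $f$, and is nonzero by (G1).

Given $q\perp w_v$, set $\xi=M^{-1}q$ and $r=b_v/((1-\alpha)\|b_v\|^2)$. The last factor in (3) vanishes at the target. Hence the gradient of $\langle r,f^+-f^-\rangle$ equals $q$ in row $v$ of $W_l$. It is zero in the other rows of $W_l$ and in all higher layers. For small $t>0$ and $\mathbf w'$ near $\mathbf w$,
$$f^\pm(\xi;\mathbf w')=t^{-1}\big[f(x^\pm+t\xi;\mathbf w')-f(x^\pm;\mathbf w')\big],$$
so four kink-free probes produce this gradient.

Now eliminate $g$ from the top down. Near a kink-free input, $x\mapsto h^L(x)$ is a linear isomorphism. Choose $d$ nearby inputs with independent activations $h^L$. Suitable residuals at these inputs match the output block of $g$, and we subtract their gradients.

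Suppose the remainder vanishes above layer $l$. It lies in $\mathcal S^\perp$, so each of its rows $v$ in layer $l$ is orthogonal to $w_v$. Remove these rows with four probes each, and continue down to layer 1.

(ii) For $v$ in layer $l$, choose $u,u'\ne v$ with $f(\bar x_u)>0>f(\bar x_{u'})$, and a fourth neuron $v'$ in that layer. By continuity, $f$ has a zero $x_*$ with $z^l(x_*)$ in the interior of $[e_u,e_{u'}]$. By (G1) and (G2), near $x_*$ we have $f=\sum_jb_j\sigma(z^l_j)$ with all $b_j\ne0$.

A small perturbation gives the coordinates outside $\{u,u'\}$ any prescribed signs, and adjusting $z_u^l$ restores $f=0$. Thus, for either slope $s\in\{\alpha,1\}$ at $v'$, we can choose $x^\pm$ as in (i) with $f(x^\pm)=0$. We give all neurons of layer $l$ other than $v,v'$ slope 1. The four probes of (i) then have $f=0$ whenever $\zeta=W_lq$ satisfies
$$\zeta_v=0,\qquad s\,b_{v'}\zeta_{v'}+\sum_{j\ne v'}b_j\zeta_j=0.$$
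The two values of $s$ give distinct hyperplanes of $e_v^\perp$, which together span it. So eight probes produce any $q\perp w_v$.

Near a kink-free zero of $f$, the activations $h^L$ of the zeros fill a relatively open subset of $\ker W_{L+1}$. Hence $d-1$ probes match the output block. The elimination proceeds as before. ∎

**Lemma 5.** *For the square loss, every probe has the same directional derivatives at $\mathbf w$ as the loss of one labeled point. For cross-entropy, there is $c_k>0$ such that $k+1$ points suffice whenever $\|r\|\,\|f(x)\|\le c_k$. If $k=1$ and $f(x)=0$, at most one point is needed. All inputs used are positive multiples of $x$.*

*Proof.* For the square loss, take $y=f(x)-r$.

For cross-entropy, let $p(u)\in\mathbb R^k$ list the probabilities of classes $1,\dots,k$ at logits $u$, and put $e_0=0$. By homogeneity, the points $(t_yx,y)$ for $y=0,\dots,k$ realize the probe if
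$$\sum_{y=0}^kt_y\big(p(t_yu)-e_y\big)=r,\qquad u=f(x),\quad t_y>0.$$
At $u=r=0$, the choice $t_y=1$ is a solution, and the Jacobian in $t$ has rank $k$. The implicit function theorem gives solutions for all small $u$ and $r$. The equation is invariant under $(t,u,r)\mapsto(\lambda t,u/\lambda,\lambda r)$, so a small product $\|u\|\|r\|$ suffices.

If $k=1$, $f(x)=0$ and $r\ne0$, use the input $2|r|x$ with label $-\operatorname{sign}r$. ∎

*Proof of Theorem 3.* For (a), apply Lemmas 4(i) and 5 to the negative clean gradient. This uses $4H+d\le5H$ points.

For (b), take a kink-free $x$ with $f(x)\ne0$. Its labeled positive multiples attain every nonzero margin. Let $G=\sum_{i\le n}\phi(m_i)$. If $G>0$, add $\lceil n\tau\rceil$ such points, each with $\phi=-G/\lceil n\tau\rceil\ge-\omega$. If $G<0$, add one point with $\phi=-G$.

Now $\sum_ir_if(x_i)=0$, so the output block of the total gradient is orthogonal to $W_{L+1}$. Lemmas 4(ii) and 5 cancel this gradient. The total number of points is at most $n\tau+8H+d\le n\tau+9H$. ∎

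### A.4 Proof of Theorem 4

**The pins.** Fix a neuron $u$ in layer $l$. Let $b_v\ne0$ be the columns of the frozen map from $h^l$ to $f$ at $\bar x_u$. Choose $r$ with $\langle r,b_v\rangle\ne0$ for all $v$, and set
$$I_\pm=\{v\ne u:\ \pm\langle r,b_v\rangle>0\}.$$
For small $t>0$, define $x_u^\pm$ by $z^l(x_u^\pm)=e_u+t\sum_{v\in I_\mp}e_v$. The kinks of $x_u^\pm$ are exactly $I_\pm$. Its slopes in the other layers are those of $\bar x_u$.

Take the $2H$ probes $(x_u^\pm,\pm r)$. Since $\sigma(z)=\frac{1+\alpha}2z+\frac{1-\alpha}2|z|$, the directional derivative of their sum is
$$\langle g,\dot{\mathbf w}\rangle+\pi(\dot{\mathbf w}),\qquad\pi(\dot{\mathbf w})=\sum_{\text{kinks }\kappa}\nu_\kappa|\dot z_\kappa|,$$
for some vector $g$. Here $\dot z_\kappa$ is the derivative of the preactivation at the kink $\kappa$, and each coefficient $\nu_\kappa=\frac{1-\alpha}2|\langle r,b_v\rangle|$ is positive.

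Rescalings preserve both $f$ and the zero preactivations, so $g\in\mathcal S^\perp$. Cancel $g$ with Lemma 4(i). Multiply all residuals by a small $\lambda>0$ and apply Lemma 5. There are $6H+d\le7H$ probes with $H(d-1)$ kinks in total, which gives the stated counts. After these points are added to a kink-free set on which $\mathbf w$ is stationary, the directional derivative of $\mathcal L$ is $\lambda\pi$.

**The pins control all hidden weights.** Let $\mathcal N$ be the space of hidden-weight perturbations $\Delta$ with $\Delta_v\perp w_v$ for every neuron $v$. We claim that the seminorm $\pi$ is a norm on $\mathcal N$.

Fix $v$ in layer $l$. For each $u\neq v$ in that layer, one of $x_u^\pm$ has a kink at $v$. Its vector $z^l$ lies in $e_v^\perp$ and is close to $e_u$. For small $t$, these $d-1$ vectors form a basis of $e_v^\perp$. The corresponding activations $h^{l-1}=W_l^{-1}z^l$ form a basis of $w_v^\perp$.

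Suppose $\pi(\Delta)=0$ and $\Delta$ vanishes below layer $l$. Then $\langle\Delta_v,h^{l-1}\rangle=0$ on this basis, so $\Delta_v=0$. Induction on $l$ proves the claim.

**Local minimality.** Write $\mathbf w=(\theta,A_*)$, where $A_*=W_{L+1}$. Given a nearby parameter, rescale its neurons from the bottom up so that $\langle w'_v,w_v\rangle=\|w_v\|^2$ for each $v$. This operation is continuous, preserves the loss, and produces $(\theta+\Delta,A)$ with $\Delta\in\mathcal N$.

Each training point has kinks in at most one layer. Its activation $h^L$ therefore changes by its directional derivative along $\Delta$, plus $O(\|\Delta\|^2)$. The loss is a $C^2$ function of these activations and of $A$. Hence
$$\mathcal L(\theta+\Delta,A)-\mathcal L(\theta,A)=\lambda\pi(\Delta)+O\big(\|\Delta\|^2+\|\Delta\|\,\|A-A_*\|\big).$$
Near the target this is positive unless $\Delta=0$.

The function $A\mapsto\mathcal L(\theta,A)$ is strictly convex, because $\ell$ is strictly convex and the activations $h^L$ span $\mathbb R^d$. Its gradient vanishes at $A_*$, since $\pi$ does not involve the output layer. So $\mathcal L(\theta,A)>\mathcal L(\mathbf w)$ unless $A=A_*$. The two inequalities prove the theorem. ∎

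### A.5 Proof of Corollary 1

**Upper bounds.** By Theorems 3 and 4, it suffices to show that for $k=1$ the target is two-sided with probability tending to 1. Fix a layer $l$ and an integer $m$. Since $h^l(\bar x_u)=e_u$, Lemma 2 applies to the network above layer $l$. The pairwise cosines of $h^L(\bar x_1),\dots,h^L(\bar x_m)$ converge in probability to some $\bar c\in[0,1)$.

The output weights are independent Gaussians. So the signs of the $f(\bar x_u)$ converge in law to those of $\sqrt{\bar c}\,g_0+\sqrt{1-\bar c}\,g_u$, for independent standard Gaussians $g_0,\dots,g_m$. Given $g_0$, these signs are i.i.d. and take each value with positive probability. As $m\to\infty$, each sign appears at least twice with probability tending to 1. A union bound over the $L$ layers finishes the argument.

**Lower bounds.** The bound $n\tau$ was recalled in Section 3.1. For the square loss, write the clean gradient in $W_L$ as $G=Y^\top\Xi$. Here $Y$ has rows $\delta_i^\top$ (for $l=L-1$) and $\Xi$ has rows $h^{L-1}(x_i)^\top$.

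If $N<\operatorname{rank}G$, some vector $q$ with $Gq\ne0$ is orthogonal to the activations $h^{L-1}$ of all poisoned points. Moving $W_L$ along $-Gqq^\top$ leaves the poisoned losses unchanged and decreases the clean loss to first order. Thus $N_{\rm stat},N_{\min}\ge\operatorname{rank}G$.

The inputs are independent of the target, so almost surely their coordinates are algebraically independent over $F_0=\mathbb Q(\alpha,\mathbf w)$. Adjoin the clean residuals to obtain $F$. Lemma 1 with $N=0$ gives
$$2d\operatorname{rank}G\ge d\operatorname{rank}Y-kn.$$
Also $\operatorname{rank}\Phi_J\le|J|\operatorname{rank}Y$. With the groups from the proof of Theorem 2, taking $\beta=1/2$ and failure probability $\eta/2$, this gives $\operatorname{rank}Y\ge RK/d=\Omega(d)$. Since $n=o(d^2)$, we conclude that $\operatorname{rank}G=\Omega(d)$. ∎
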